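# Size-independent generalization of quantum models with trainable encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berberich et al. bounded the generalization error of a quantum model through the total norm $L$ of its data encoding. Their bound suffers from the curse of dimensionality. We show that the same information about the model gives the rate $n^{-1/2}$ in the sample size $n$, with no dependence on the data dimension or on the numbers of qubits, gates and parameters. For data of norm at most $R$, the error is $O(e^{3(LR)^{2/3}}/\sqrt n)$, and the exponent $2/3$ is optimal. More generally, for every compact data domain we identify a geometric quantity $\Phi(L)$ such that the worst-case sample complexity at accuracy $\tau$ has order $e^{\Theta(\Phi(L))}/\tau^2$. The upper bound holds simultaneously for all circuits and adapts to the trained encoding. Its proof writes a quantum model as a quotient of two functions with small Fourier norm.

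## I. Introduction

The generalization of a machine learning model can often be controlled by the size of its weights, regardless of their number [1, 2]. Such bounds apply to overparametrized models, and they indicate which quantity to regularize during training.

In quantum machine learning, generalization bounds have been based on the number of trainable gates [3, 4], the number of accessible frequencies [5], and the information content of a fixed embedding [6]. Recent PAC-Bayesian bounds involve the norms and sparsity of the trainable channels [7]. Each of these results depends on the size of the model or requires a fixed encoding.

Berberich, Fink, Pranjić, Tutschku and Holm [8] obtained a bound that depends on the circuit only through a Lipschitz bound $L_\Theta$, which is a weighted sum of the norms of the encoding parameters. Building on [9], they showed that for any $\gamma>0$, with probability at least $1-\delta$, the generalization error is at most

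$$
\gamma L_\ell\max\{1,L_\Theta\}+M\sqrt{\frac{2\mathcal N(\gamma/2,\mathcal X\times\mathcal Y)\ln2+2\ln(1/\delta)}{n}} .\tag{1}
$$

Here $\mathcal N$ is a covering number, and the loss is $L_\ell$-Lipschitz and bounded by $M$. For $d$-dimensional inputs they deduce the rate $n^{-1/(2d+2)}$. Optimizing $\gamma$ in their calculation gives $n^{-1/(d+3)}$.

The closest dimension-free result that we know is due to Magen and Shamir [10]. It concerns Lipschitz functions composed with a linear map of bounded Frobenius norm, and quantum models have this form (Lemma A.1). Suppose that the data have norm at most $R$, and put $\rho=L_\Theta R$. Their Theorem 2 then gives accuracy $\tau$ from $(\rho/\tau)^{O(\rho^2/\tau^2)}$ samples, so the error decays only logarithmically in $n$.

### Contribution

We prove that $O(e^{6\rho^{2/3}}/\tau^2)$ samples suffice. This follows from a parameter-dependent bound which also removes the first term of (1), at the price of a constant factor in the second. We then prove a lower bound for every compact data domain. Together, the two bounds determine the dependence of the sample complexity on $\tau$ exactly, and its dependence on the domain and on $L_\Theta$ up to universal constants in the exponent.

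The main step is an exact representation $f_\Theta=g_1/g_0$, where $g_0,g_1$ lie in Barron's class [11] and $g_0\ge1$ on the data. It draws on three known ideas:

- Analytic predictors can be embedded in a kernel space at an exponential cost in norm [12].
- Gaussian kernel spaces are described by Taylor coefficients [13].
- Weights that minimize a kernel energy measure the effective size of a set [14].

### Outline

Section II defines the models and the quantity $\Phi$. Sections III and IV present the upper and lower bounds. Section V draws consequences for training, and Section VI concludes. The appendices contain the full statements and proofs.

## II. Quantum models and the encoding entropy

As in [8], we study data re-uploading circuits [15] of the form

$$
U_\Theta(x)=e^{-i(w_N^\top x+\theta_N)H_N}\cdots e^{-i(w_1^\top x+\theta_1)H_1},\qquad
f_\Theta(x)=\langle0|U_\Theta(x)^\dagger\mathcal M\,U_\Theta(x)|0\rangle ,\tag{2}
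$$

with $w_j\in\mathbb R^d$, $\theta_j\in\mathbb R$, and Hermitian $H_j$ and $\mathcal M$. Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We assume $\|\mathcal M\|\le1$, since any other fixed bound can be absorbed into the loss. The Lipschitz bound of [8] then reads

$$
L_\Theta=\sum_{j=1}^Na_j,\qquad a_j=2\|w_j\|\|H_j\| .
$$

A *quantum model* is any function (2), with any number of qubits and gates and any choice of generators, observable and parameters.

The domain $\mathcal X\subset\mathbb R^d$ is nonempty, compact, and contained in a ball of radius $R>0$. The data $(x_k,y_k)_{k=1}^n$ are drawn independently from a distribution $P$ on $\mathcal X\times\mathcal Y$. The loss $\ell:\mathcal Y\times[-1,1]\to[0,M]$ is measurable and $L_\ell$-Lipschitz in its second argument. The expected and empirical risks are

$$
\mathcal R(f)=\mathbb E\,\ell(y,f(x)),\qquad \mathcal R_n(f)=\frac1n\sum_{k=1}^n\ell(y_k,f(x_k)).
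$$

We write $B(c,\gamma)$ for a closed ball, and $\mathcal N(\epsilon,S)$ for the least number of closed balls of radius $\epsilon$ that cover $S$.

**Definition II.1.** Let $\mathcal N_F(\epsilon,S)=\max_{\|A\|_F\le1}\mathcal N(\epsilon,AS)$, where the real matrix $A$ may have any number of rows. The *encoding entropy* of $\mathcal X$ is

$$
\Phi(L)=\inf_{\epsilon>0}\big\{L\epsilon+\ln\mathcal N_F(\epsilon,\mathcal X)\big\}.\tag{3}
$$

We always have $\mathcal N_F\le\mathcal N$, and the difference can be large. For example, let $\mathcal X=\{e_1,\dots,e_d\}$ consist of one-hot vectors, so that $\mathcal N(\epsilon,\mathcal X)=d$ for $\epsilon<1/\sqrt2$. At most $\epsilon^{-2}$ columns of $A$ are longer than $\epsilon$. Hence $\mathcal N_F(\epsilon,\mathcal X)\le1+\epsilon^{-2}$, and $\Phi(L)\le1+\ln(1+L^2)$ for every $d$.

## III. Generalization of quantum models

Our bound assigns to each model a complexity $D_\Theta\ge1$. It depends only on $\mathcal X$ and on the vectors $\|H_j\|w_j$.

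**Theorem III.1** (informal version). *There is a universal constant $C$ such that, with probability at least $1-\delta$, all quantum models satisfy*

$$
|\mathcal R(f_\Theta)-\mathcal R_n(f_\Theta)|\le C(L_\ell+M)\sqrt{\frac{D_\Theta+\ln(1/\delta)}n}.\tag{4}
$$

*Moreover,*

$$
D_\Theta\le2e^{3\Phi(L_\Theta)},\tag{5}
$$

$$
D_\Theta\le e^2(1+L_\Theta^2R^2)\,e^{\Phi(2L_\Theta)},\tag{6}
$$

$$
D_\Theta\le\mathcal N(\gamma,\mathcal X)\,e^{6(L_\Theta\gamma)^{2/3}}\quad\text{for every }\gamma>0.\tag{7}
$$

Appendix B defines $D_\Theta$ and proves the theorem with explicit constants. One event covers all models, so the circuit, the observable and the value of $L_\Theta$ may be chosen after seeing the data.

Taking $\gamma=R$ in (7) gives, for a fixed loss and confidence level,

$$
|\mathcal R(f_\Theta)-\mathcal R_n(f_\Theta)|=O\!\left(\frac{e^{3(L_\Theta R)^{2/3}}}{\sqrt n}\right).\tag{8}
$$

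To compare with (1), note that a change of prediction alters the loss by at most $2L_\ell$. The first term of (1) is below this level only if $\gamma L_\Theta<2$. In that range, (7) gives $D_\Theta\le e^6\mathcal N(\gamma/2,\mathcal X)$. For a fixed loss, (4) is therefore at most a constant multiple of the second term of (1) alone.

## IV. Optimality of the generalization bound

The encoding entropy also gives a lower bound on every domain.

**Theorem IV.1** (informal version). *For every $\mathcal X$ and $L>0$, there are a data distribution and a circuit of Pauli rotations, with a fixed encoding and $L_\Theta\le L$, such that the following holds for every $n$. With probability at least $1/16$, some empirical risk minimizer has generalization error at least*

$$
\frac18\min\Big\{1,\sqrt{e^{\Phi(L)/43}/(2n)}\Big\}.
$$

The full statement and proof are in Appendix C.

To combine the theorems, let $n^*(L,\tau)$ be the least sample size from which on the following guarantee holds. For every $P$ and every loss with $L_\ell,M\le1$, with probability at least $0.95$, all models with $L_\Theta\le L$ have generalization error at most $\tau$. For $0<\tau<1/8$ and a universal constant $C'$, we obtain

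$$
\frac{e^{\Phi(L)/43}}{128\,\tau^2}\;\le\;n^*(L,\tau)\;\le\;\frac{C'e^{3\Phi(L)}}{\tau^2}.\tag{9}
$$

The constants in the exponents can be brought close to $1$ by rescaling $L$ and allowing a polynomial factor. Indeed, (6) and Theorem C.1 give, for every $\eta>0$,

$$
\tfrac1{128}\,e^{\Phi(\eta L)/(1+42\eta)}\le\tau^2n^*(L,\tau)\le C'(1+L^2R^2)\,e^{\Phi(2L)} .
$$

Appendix D evaluates $\Phi$ for balls and cubes.

**Proposition IV.2.** *Suppose that $[-R/\sqrt d,R/\sqrt d]^d\subseteq\mathcal X\subseteq B(0,R)$ and $\rho=LR\ge1$. Then, up to universal constant factors,*

$$
\Phi(L)\asymp
\begin{cases}
\rho^{2/3},&\rho\le d^{3/2},\\
d\ln\big(e\rho/d^{3/2}\big),&\rho\ge d^{3/2}.
\end{cases}
$$

In particular, the exponent $2/3$ in (8) cannot be lowered.

## V. Consequences for trainable encodings

The upper bound in (9) allows the encoding to be trained, whereas the lower bound uses a fixed one. Thus training the encoding costs at most polynomially more data than the worst fixed encoding of the same norm.

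The quantity $L_\Theta$ cannot be replaced in (8) by the smallest Lipschitz constant of $f_\Theta$. Consider the state $\bigotimes_{j=1}^de^{-ix_jY}|0\rangle$, where $x_j$ is the $j$-th coordinate of $x$. Its partial derivatives are orthonormal, so every observable of norm at most $1$ gives a $2$-Lipschitz model. However, the states at the $d$ points $\frac\pi2e_j$ are orthogonal. Steps 2 and 3 of Appendix C then produce an error of order $\min\{1,\sqrt{d/n}\}$ on a ball of radius $\pi/2$.

Nor can $L_\Theta$ be replaced by the squared penalty $\sum_j\|w_j\|^2\|H_j\|^2$ used for training in [8]. Splitting every gate into $r$ equal parts divides this penalty by $r$ and leaves the model unchanged. When circuits of different sizes are compared, our results therefore support penalizing $L_\Theta$ itself.

## VI. Conclusion

The norm of the data encoding guarantees generalization at the rate $n^{-1/2}$ for circuits of any size and data of any dimension. The encoding entropy describes the amount of data required on each domain.

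The optimality in (9) concerns guarantees that use only $L_\Theta$ and $\mathcal X$. For a given circuit with few gates, parameter counting [3] can give a smaller bound. We have not optimized the numerical constants, and the exact coefficient of $\rho^{2/3}$ in the logarithm of the sample complexity remains open.

## Appendix A: Quotient representation of quantum models

Fix a model and write $L=L_\Theta$. Let $A_\Theta\in\mathbb R^{N\times d}$ have $j$-th row $\sqrt{a_j/L}\;w_j^\top/\|w_j\|$ if $a_j>0$, and a zero row otherwise. Then $\|A_\Theta\|_F\le1$.

### 1. Derivatives of all orders

**Lemma A.1.** *We have $f_\Theta(x)=F(A_\Theta x)$ for a real-valued finite sum $F(z)=\sum_\xi\hat F_\xi e^{i\xi^\top z}$ with frequencies $\xi\in\mathbb R^N$. For all $z\in\mathbb R^N$ and all multi-indices $\alpha$,*

$$
|\partial^\alpha F(z)|\le\prod_j(La_j)^{\alpha_j/2}.\tag{A1}
$$

*Proof.* Put $\beta_j=\|w_j\|\sqrt{L/a_j}$ if $a_j>0$, and $\beta_j=0$ otherwise. Define $F$ by replacing $w_j^\top x$ with $\beta_jz_j$ in (2). Then $f_\Theta(x)=F(A_\Theta x)$. Inserting the spectral decompositions of the $H_j$ shows that $F$ is a finite trigonometric sum, as in [16].

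We can write $F(z)=\langle0|\mathcal C_1\circ\dots\circ\mathcal C_N(\mathcal M)|0\rangle$, where $\mathcal C_j$ is conjugation by the $j$-th gate. This map preserves the norm and depends only on $z_j$. Each derivative in $z_j$ inserts the map $i\beta_j[H_j,\cdot\,]$, whose norm is at most $2\beta_j\|H_j\|=\sqrt{La_j}$. ∎

### 2. Construction of the quotient

For $\gamma\ge0$ and $K>0$, let $\mathcal B(\gamma,K)$ be the set of real-valued functions $g(x)=\int e^{i\omega^\top x}\,d\nu(\omega)$, where $\nu$ is a complex measure on $\mathbb R^d$ with

$$
\int\sqrt{1+\gamma^2\|\omega\|^2}\;d|\nu|(\omega)\le K .
$$

**Lemma A.2.** *Let $\gamma\ge0$ and $\epsilon>0$. Suppose that the points $z_k=A_\Theta x_k$, $k=1,\dots,n$, can be covered by $m$ balls of radius $\epsilon$. Put*

$$
K^2=m\,(1+\gamma^2L/\epsilon)\,e^{2L\epsilon}.
$$

*Then there are $g_0,g_1\in\mathcal B(\gamma,K)$ with $g_1=f_\Theta\,g_0$ and $g_0(x_k)\ge1$ for all $k$.*

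*Proof.* If $L=0$, the model is constant and we take $g_0=1$. Otherwise let $s=L/\epsilon$, and let $\zeta\in\mathbb R^N$ be a centered Gaussian vector with covariance $sI$. Define

$$
\kappa(z)=\mathbb E\,e^{i\zeta^\top z}=e^{-s\|z\|^2/2}.
$$

**Step 1: the denominator.** Choose a probability vector $\pi$ that minimizes $\sum_{k,l}\pi_k\pi_l\kappa(z_k-z_l)$, and call the minimum $\mathcal E$. The derivative of the objective at $\pi$ toward the $k$-th vertex of the simplex is nonnegative. Hence

$$
\sum_l\pi_l\,\kappa(z_k-z_l)\ge\mathcal E\quad\text{for all }k.\tag{A2}
$$

Partition the indices into at most $m$ groups, each with its points in one of the balls, and let $\mu_i$ be the $\pi$-mass of group $i$. Two independent draws from $\pi$ conditioned on one group have mean squared distance at most $2\epsilon^2$. Dropping the terms between different groups and using Jensen's inequality gives

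$$
\mathcal E\ge\sum_i\mu_i^2\,e^{-s\epsilon^2}\ge e^{-L\epsilon}/m .\tag{A3}
$$

Set $g_0(x)=\mathcal E^{-1}\sum_l\pi_l\,\kappa(A_\Theta x-z_l)$ and $g_1=f_\Theta\,g_0$. By (A2), $g_0(x_k)\ge1$.

**Step 2: multiplying a Gaussian by $F$.** Let $p_\xi(\zeta)=\exp(\xi^\top\zeta/s-\|\xi\|^2/(2s))$. Completing the square gives

$$
\mathbb E\big[p_\xi(\zeta)e^{i\zeta^\top z}\big]=e^{i\xi^\top z}\kappa(z),\qquad
p_\xi\,p_{\xi'}=e^{\xi^\top\xi'/s}\,p_{\xi+\xi'} .\tag{A4}
$$

For $c\in\mathbb R^N$, define $h_c(\zeta)=e^{-i\zeta^\top c}\sum_\xi\hat F_\xi e^{i\xi^\top c}p_\xi(\zeta)$. The first identity in (A4) yields

$$
\mathbb E\big[h_c(\zeta)e^{i\zeta^\top z}\big]=F(z)\,\kappa(z-c).\tag{A5}
$$

Using both identities, we find

$$
\begin{aligned}
\mathbb E\big[h_c\overline{h_{c'}}\big]
&=\kappa(c-c')\sum_{\xi,\xi'}\hat F_\xi e^{i\xi^\top c'}\;\overline{\hat F_{\xi'}e^{i\xi'^\top c}}\;e^{\xi^\top\xi'/s}\\
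&=\kappa(c-c')\sum_\alpha\frac{\partial^\alpha F(c')\,\overline{\partial^\alpha F(c)}}{\alpha!\,s^{|\alpha|}} .
\end{aligned}
$$

The last line uses the absolutely convergent expansion $e^{\xi^\top\xi'/s}=\sum_\alpha(i\xi)^\alpha\overline{(i\xi')^\alpha}/(\alpha!\,s^{|\alpha|})$. By (A1), the sum over $\alpha$ has modulus at most $\prod_je^{La_j/s}=e^{L^2/s}=e^{L\epsilon}$. Therefore

$$
\big|\mathbb E[h_c\overline{h_{c'}}]\big|\le e^{L\epsilon}\,\kappa(c-c').\tag{A6}
$$

**Step 3: the Fourier norms.** Let $h=\mathcal E^{-1}\sum_l\pi_lh_{z_l}$. By (A5),

$$
g_1(x)=\mathbb E\big[h(\zeta)\,e^{i(A_\Theta^\top\zeta)^\top x}\big].
$$

Since the weights $\pi_l$ are nonnegative, (A6) and (A3) imply $\mathbb E|h|^2\le e^{L\epsilon}/\mathcal E\le me^{2L\epsilon}$. Also, $\mathbb E\|A_\Theta^\top\zeta\|^2=s\|A_\Theta\|_F^2\le L/\epsilon$. The Cauchy–Schwarz inequality now gives

$$
\mathbb E\Big[|h(\zeta)|\sqrt{1+\gamma^2\|A_\Theta^\top\zeta\|^2}\Big]\le K .
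$$

Thus $g_1\in\mathcal B(\gamma,K)$. The constant function $1$ also satisfies (A1), so Steps 2 and 3 with $F$ replaced by $1$ show that $g_0\in\mathcal B(\gamma,K)$. ∎

## Appendix B: Full version and proof of Theorem III.1

**Definition B.1.** Let $\mathcal N_\Theta(\epsilon,\gamma)=\max_{c\in\mathbb R^d}\mathcal N\big(\epsilon,A_\Theta(\mathcal X\cap B(c,\gamma))\big)$, and define

$$
D_\Theta=\inf_{\gamma,\epsilon>0}\;\mathcal N(\gamma,\mathcal X)\;\mathcal N_\Theta(\epsilon,\gamma)\,\Big(1+\frac{\gamma^2L_\Theta}\epsilon\Big)e^{2L_\Theta\epsilon}.\tag{B1}
$$

Let $\sigma_k,\sigma_k'$ be independent uniform signs. We use three published results.

**(F1)** [17, Theorem 4.12]. If $S\subset\mathbb R^n$ is bounded and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, then
$$\mathbb E\sup_{t\in S}\Big|\sum_k\sigma_k\varphi(t_k)\Big|\le2\,\mathbb E\sup_{t\in S}\Big|\sum_k\sigma_kt_k\Big|.$$

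**(F2)** [18]. Let $\mathcal F$ be countable. Suppose that $\psi_k:\mathcal F\to\mathbb R$ and $\phi_k:\mathcal F\to\mathbb R^2$ satisfy $\psi_k(f)-\psi_k(f')\le\|\phi_k(f)-\phi_k(f')\|$ for all $f,f'$. Then
$$\mathbb E\sup_f\sum_k\sigma_k\psi_k(f)\le\sqrt2\;\mathbb E\sup_f\sum_k\big(\sigma_k\phi_k(f)_1+\sigma'_k\phi_k(f)_2\big).$$
Countability can be dropped, because subsets of $\mathbb R^{3n}$ are separable.

**(F3)** [19, Theorem 3.3 and Lemma 5.7, applied to $\ell$ and $M-\ell$]. Let $\mathcal F$ be a class of continuous functions $\mathcal X\to[-1,1]$ with $\frac1n\mathbb E\sup_f\sum_k\sigma_kf(x_k)\le r$ for all $x_1,\dots,x_n\in\mathcal X$. Then, with probability at least $1-2\delta'$,
$$\sup_{f\in\mathcal F}|\mathcal R(f)-\mathcal R_n(f)|\le2L_\ell r+M\sqrt{\ln(1/\delta')/(2n)} .$$

We also need two estimates of a standard kind, which we prove to fix the constants. For bounded frequencies, the contraction argument in the first one appears in [20].

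**Lemma B.2.** *If $x_1,\dots,x_n$ lie in a ball of radius $\gamma$, then*
$$\mathbb E\sup_{g\in\mathcal B(\gamma,K)}\sum_k\sigma_kg(x_k)\le8K\sqrt n .$$

*Proof.* For integers $j\ge1$, put

$$
T_j=\sup_{\gamma\|\omega\|\le j}\Big|\sum_k\sigma_ke^{i\omega^\top x_k}\Big|,\qquad b_j=\sqrt{1+(j-1)^2}.
$$

Grouping the frequencies by $j-1\le\gamma\|\omega\|<j$ shows that the supremum in the lemma is at most $K\sup_jT_j/b_j$.

The $T_j$ are invariant under translations of the data, so we may assume $\|x_k\|\le\gamma$. Then $\mathbb E\|\sum_k\sigma_kx_k\|\le\gamma\sqrt n$. Write $e^{it}=1+(\cos t-1)+i\sin t$ and apply (F1) to the last two terms. This gives

$$
\mathbb ET_j\le(1+4j)\sqrt n\le b_j\sqrt{41n}.
$$

Flipping one sign changes $T_j$ by at most $2$, so $\operatorname{Var}T_j\le n$ by the Efron–Stein inequality. Since $\sum_jb_j^{-2}<2.1$,

$$
\mathbb E\sup_j\frac{T_j}{b_j}\le\sqrt{41n}+\Big(\sum_j\frac{\operatorname{Var}T_j}{b_j^2}\Big)^{1/2}\le8\sqrt n .\qquad∎
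$$

**Lemma B.3.** *In every dimension, $\mathcal N_F(\epsilon,B(c,\gamma))\le9^{\gamma^2/\epsilon^2}$.*

*Proof.* We may take $c=0$. Let $r=\epsilon/\sqrt2$ and $\|A\|_F\le1$. The image of the ball is an ellipsoid with semi-axes $rt_i$, where $\sum_it_i^2\le2\gamma^2/\epsilon^2$. Project it onto the span of the axes with $t_i\ge1$. This moves each point by at most $r$, orthogonally to that span.

The projected ellipsoid $E$ contains the ball of radius $r$ in the span. Take a maximal subset of $E$ with pairwise distances greater than $r$. The balls of radius $r/2$ around its points are disjoint and lie in $\frac32E$. Comparing volumes, the subset has at most $\prod_{t_i\ge1}3t_i\le3^{\sum_it_i^2}$ points. It is an $r$-cover of $E$, and hence an $\epsilon$-cover of the original ellipsoid. ∎

**Theorem B.4.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, all quantum models satisfy*

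$$
|\mathcal R(f_\Theta)-\mathcal R_n(f_\Theta)|\le91L_\ell\sqrt{\frac{D_\Theta}n}+M\sqrt{\frac{\ln(32D_\Theta^2/\delta)}{2n}} .\tag{B2}
$$

*Moreover, $D_\Theta$ obeys (5), (6) and (7).*

*Proof.* For positive integers $J,Q$, let $\mathcal F_{J,Q}$ be the class of models for which some $\gamma,\epsilon>0$ satisfy

$$
\mathcal N(\gamma,\mathcal X)\le J,\qquad
\mathcal N_\Theta(\epsilon,\gamma)\,(1+\gamma^2L_\Theta/\epsilon)\,e^{2L_\Theta\epsilon}\le Q.\tag{B3}
$$

These classes do not depend on the data.

**Rademacher complexity of $\mathcal F_{J,Q}$.** Let $\gamma_J\ge0$ be the smallest radius for which $J$ balls cover $\mathcal X$. It is attained by compactness, and every $\gamma$ in (B3) satisfies $\gamma\ge\gamma_J$. Partition $\mathcal X$ into at most $J$ cells, each inside a ball of radius $\gamma_J$.

Fix a sample, and let $I$ be the set of indices of the points in one cell. For each $f\in\mathcal F_{J,Q}$, Lemma A.2 provides $g_0,g_1\in\mathcal B(\gamma_J,\sqrt Q)$ with $g_1=fg_0$ and $g_0(x_k)\ge1$ for $k\in I$. These functions do not depend on the signs. For a second model $f'$ with functions $g_0',g_1'$, we have

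$$
f-f'=\frac{(g_1-g_1')-f'\,(g_0-g_0')}{g_0}.
$$

Since $|f'|\le1$, it follows that $|f-f'|\le|g_1-g_1'|+|g_0-g_0'|$ at every $x_k$ with $k\in I$. Thus (F2) applies with $\psi_k(f)=f(x_k)$ and $\phi_k(f)=\sqrt2\,(g_0(x_k),g_1(x_k))$. Together with Lemma B.2, it gives

$$
\mathbb E\sup_{f\in\mathcal F_{J,Q}}\sum_{k\in I}\sigma_kf(x_k)\le4\,\mathbb E\sup_{g\in\mathcal B(\gamma_J,\sqrt Q)}\sum_{k\in I}\sigma_kg(x_k)\le32\sqrt{Q|I|}.
$$

The sum of $\sqrt{|I|}$ over the cells is at most $\sqrt{Jn}$. Hence (F3) applies with $r=32\sqrt{JQ/n}$.

**Union bound.** Take $\delta'=\delta/(8J^2Q^2)$ in (F3). The failure probabilities sum to at most $\frac\delta4(\pi^2/6)^2<\delta$. Outside the failure events, for all $J,Q$ and all $f\in\mathcal F_{J,Q}$,

$$
|\mathcal R(f)-\mathcal R_n(f)|\le64L_\ell\sqrt{\frac{JQ}n}+M\sqrt{\frac{\ln(8J^2Q^2/\delta)}{2n}} .
$$

Given a model and $\gamma,\epsilon>0$, choose the smallest $J,Q$ satisfying (B3). Then $JQ$ is at most twice the expression in (B1). Taking the infimum over $\gamma,\epsilon$ and using $64\sqrt2<91$ proves (B2).

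It remains to bound $D_\Theta$. Write $L=L_\Theta$. If $L=0$, then $D_\Theta=1$, so assume $L>0$. Note that $\mathcal N_\Theta(\epsilon,\gamma)\le\mathcal N_F(\epsilon,\mathcal X)$.

**Proof of (5).** Fix $\epsilon>0$, and put $m=\mathcal N_F(\epsilon,\mathcal X)$ and $\gamma=2\epsilon\sqrt m$. We claim that $\mathcal N(\gamma,\mathcal X)\le m$.

Otherwise $\mathcal X$ contains $m+1$ points at pairwise distances greater than $\gamma$. The orthogonal projection $\Pi$ onto the span of their differences has rank at most $m$, so $A=\Pi/\sqrt m$ satisfies $\|A\|_F\le1$. The images of the points under $A$ have pairwise distances greater than $2\epsilon$. This contradicts the definition of $m$.

Using the claim and $1+4t\le2e^t$ for $t\ge0$, we get

$$
D_\Theta\le m^2(1+4mL\epsilon)e^{2L\epsilon}\le2\big(me^{L\epsilon}\big)^3 .
$$

The infimum over $\epsilon$ gives (5).

**Proof of (6).** In (B1), take $\gamma=R$ and replace $\epsilon$ by $\epsilon+1/L$. This gives $D_\Theta\le e^2(1+L^2R^2)\,\mathcal N_F(\epsilon,\mathcal X)\,e^{2L\epsilon}$ for every $\epsilon>0$.

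**Proof of (7).** Put $t=(L\gamma)^{2/3}$ and $\epsilon=t/L$. Then $\gamma^2/\epsilon^2=t$ and $\gamma^2L/\epsilon=t^2$. By Lemma B.3 and $1+t^2\le e^t$,

$$
D_\Theta\le\mathcal N(\gamma,\mathcal X)\,9^t(1+t^2)e^{2t}\le\mathcal N(\gamma,\mathcal X)\,e^{6t}.\qquad∎
$$

## Appendix C: Full version and proof of Theorem IV.1

We use labels in $\{-1,1\}$ and the ramp loss $\ell(y,t)=\min\{1,\max\{0,\frac12-yt\}\}$, for which $L_\ell=M=1$. The circuit starts with single-qubit rotations with Gaussian weights, an encoding also used in [21].

**Theorem C.1.** *For every $\mathcal X$ and $L>0$, there is an integer $m$ satisfying*

$$
m\ge\tfrac12\exp\frac{\Phi(\eta L)}{1+42\eta}\quad\text{for all }\eta>0,\tag{C1}
$$

*such that the following statements hold.*

1. *There are points $x^{(1)},\dots,x^{(m)}\in\mathcal X$ and a circuit (2) on which, by varying only the angles $\theta_j$, the vector $(f_\Theta(x^{(i)}))_{i\le m}$ takes every value in $\{-\frac12,\frac12\}^m$. The generators are one- and two-qubit Pauli operators, the observable is $Z$ on one qubit, and the fixed weights satisfy $L_\Theta\le L$.*
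2. *Let $x$ be uniform on these points, and let $y$ be an independent uniform sign. For every $n$, with probability at least $1/16$, some choice of angles minimizes $\mathcal R_n$ and satisfies*
$$\mathcal R(f_\Theta)-\mathcal R_n(f_\Theta)\ge\tfrac18\min\{1,\sqrt{m/n}\}.$$

*Proof.* Let $m$ be the largest integer $m\ge2$ with $\mathcal N_F(42\ln m/L,\mathcal X)\ge m$, and let $m=1$ if there is none. Only finitely many integers qualify, because the left-hand side is finite and nonincreasing in $m$.

By maximality, $\mathcal N_F(\epsilon,\mathcal X)\le m$ at $\epsilon=42\ln(m+1)/L$. Inserting this value into (3) gives $\Phi(\eta L)\le(1+42\eta)\ln(m+1)$. As $m\ge(m+1)/2$, this proves (C1).

**Step 1: nearly orthogonal states.** Suppose $m\ge2$, and now put $\epsilon=42\ln m/L$. Choose $A$ with $\|A\|_F\le1$ and $\mathcal N(\epsilon,A\mathcal X)\ge m$. A maximal $\epsilon$-separated set is an $\epsilon$-cover, so there are $x^{(1)},\dots,x^{(m)}\in\mathcal X$ with $\|A(x^{(i)}-x^{(i')})\|>\epsilon$ for $i\ne i'$.

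Let $q=\lceil9\ln m\rceil\le10.5\ln m$. Take independent standard Gaussian vectors $\zeta_1,\dots,\zeta_q$, and set

$$
w_j=A^\top\zeta_j/\epsilon,\qquad|\psi(x)\rangle=\bigotimes_{j=1}^qe^{-i(w_j^\top x)Y}|0\rangle .
$$

The encoding norm satisfies $\mathbb E\big[2\sum_j\|w_j\|\big]\le2q/\epsilon\le L/2$. The overlaps are $\langle\psi(x)|\psi(x')\rangle=\prod_j\cos(w_j^\top(x-x'))$. For two distinct chosen points,

$$
\mathbb E\cos^2\big(w_j^\top(x-x')\big)=\frac{1+e^{-2\|A(x-x')\|^2/\epsilon^2}}2\le\frac{1+e^{-2}}2<e^{-5/9}.
$$

Let $\Psi$ be the matrix with columns $|\psi(x^{(i)})\rangle$, and let $G=\Psi^\dagger\Psi$. Then $\mathbb E\|G-I\|_F^2<m^2e^{-5q/9}\le m^{-3}\le1/8$.

By Markov's inequality, the event $2\sum_j\|w_j\|>L$ has probability at most $1/2$, and the event $\|G-I\|_F>1/2$ has probability less than $1/2$. Fix weights for which neither occurs. Then $\|G^{-1}\|\le2$. If $m=1$, the same conclusions hold with any point, $q=1$ and $w_1=0$.

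**Step 2: the readout.** For $b\in\{-1,1\}^m$, define the Hermitian matrix

$$
O_b=\tfrac12\,\Psi G^{-1}\operatorname{diag}(b)\,G^{-1}\Psi^\dagger .
$$

Since $\|\Psi G^{-1}\|^2=\|G^{-1}\|\le2$, we have $\|O_b\|\le1$. Moreover, $\Psi^\dagger O_b\Psi=\frac12\operatorname{diag}(b)$.

Append one qubit in the state $|0\rangle$, apply $V_b=\exp(-\frac i2\arccos(O_b)\otimes Y)$, and measure $Z$ on the new qubit. Expanding in an eigenbasis of $O_b$ shows that the expectation is $\langle\psi(x)|O_b|\psi(x)\rangle$. At $x^{(i)}$ this equals $b_i/2$.

There is a fixed arrangement of CNOT gates and single-qubit Pauli rotations that realizes every unitary on $q+1$ qubits, up to a phase, by a choice of angles [22]. A CNOT is itself a product of one- and two-qubit Pauli rotations, up to a phase. We implement $V_b$ with this circuit. Its gates have zero weights and do not contribute to $L_\Theta$. This proves the first statement.

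**Step 3: the generalization error.** Let $S_i$ be the sum of the training labels observed at $x^{(i)}$, and choose $b$ with $b_iS_i=|S_i|$. Since $\ell(1,t)+\ell(-1,t)=1$, the corresponding model minimizes $\mathcal R_n$ among all functions, and its expected risk is $1/2$. Its generalization error is

$$
\Delta=\frac1{2n}\sum_{i=1}^m|S_i| .
$$

Put $v=n/m$ and $u=\min\{1,v^{-1/2}\}$. Each $S_i$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$ and variance $1/m$. Hence $\mathbb ES_i^2=v$ and $\mathbb ES_i^4\le v+3v^2$. Hölder's inequality gives

$$
\mathbb E|S_i|\ge\frac{(\mathbb ES_i^2)^{3/2}}{(\mathbb ES_i^4)^{1/2}}\ge\frac v{\sqrt{1+3v}},
$$

so that $\mathbb E\Delta\ge u/4$.

On the other hand, $\Delta\le1/2$, and the Cauchy–Schwarz inequality gives $\mathbb E\Delta^2\le m/(4n)$. Thus $\mathbb E\Delta^2\le u^2/4$. By the Paley–Zygmund inequality,

$$
\Pr[\Delta\ge u/8]\ge\frac{(\mathbb E\Delta)^2}{4\,\mathbb E\Delta^2}\ge\frac1{16}.\qquad∎
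$$

Theorem IV.1 is the case $\eta=1$.

## Appendix D: Proof of Proposition IV.2

**Upper bound.** Cover $\mathcal X$ by balls of radius $\gamma$, and apply Lemma B.3 to each with $\epsilon=(L\gamma)^{2/3}/L$. This gives

$$
\Phi(L)\le\ln\mathcal N(\gamma,\mathcal X)+(1+\ln9)(L\gamma)^{2/3}.
$$

If $\rho\le d^{3/2}$, take $\gamma=R$. Otherwise take $\gamma=d^{3/2}/L\le R$ and use $\mathcal N(\gamma,\mathcal X)\le(3R/\gamma)^d$.

**Lower bound.** Fix an integer $1\le k\le d$, and choose $k$ disjoint blocks of $r=\lfloor d/k\rfloor\ge d/(2k)$ coordinates. Let the rows of $A$ be the indicator vectors of these blocks, divided by $\sqrt{rk}$. Then $\|A\|_F=1$, and $A\mathcal X$ contains a cube in $\mathbb R^k$ of side length $2R\sqrt{r/(kd)}\ge\sqrt2R/k$.

A ball of radius $\epsilon$ in $\mathbb R^k$ has volume at most $(2\pi e\epsilon^2/k)^{k/2}$. Since $\sqrt{\pi e}<3$, comparing volumes gives

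$$
\mathcal N_F(\epsilon,\mathcal X)\ge\max\Big\{1,\frac R{3\epsilon\sqrt k}\Big\}^k .
$$

Write $L\epsilon=kt$ and $\beta=\rho/(3k^{3/2})$. For every $t>0$ we have $e^t\max\{1,\beta/t\}\ge(1+t)\max\{1,\beta/t\}\ge1+\beta$. Therefore

$$
\Phi(L)\ge k\ln\Big(1+\frac\rho{3k^{3/2}}\Big).
$$

If $\rho\le d^{3/2}$, the choice $k=\lfloor\rho^{2/3}\rfloor$ gives $\Phi(L)\ge\frac12\ln(4/3)\,\rho^{2/3}$. Otherwise take $k=d$ and use $\ln(1+u/3)\ge\frac14\ln(eu)$ with $u=\rho/d^{3/2}\ge1$. ∎
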